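\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{property}[theorem]{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Beating the Shifted Power Method on Gaussian Tensors Takes $\Theta(n^{\min(m,5)-1})$ Tensor--Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
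The shifted symmetric higher-order power method (SS-HOPM) finds an eigenvalue of a symmetric tensor, but not necessarily the largest one. We determine how many tensor--vector products are needed to do better on a Gaussian symmetric tensor of fixed order $m\ge3$ and dimension $n\to\infty$. With a large enough fixed shift, SS-HOPM approaches the value $E_\infty=2\sqrt{(m-1)/m}$ in a number of products independent of $n$. We prove that exceeding $E_\infty$ by a small fixed margin takes $\Theta(n^{\min(m,5)-1})$ products. The lower bound holds for every randomized, fully adaptive method, even one that makes arbitrary linear measurements. Only access to the tensor is counted, and the matching method uses exhaustive search. More generally, for $2\le k<m$ we give a variational formula for a level $\Lambda_k$ that can be approached with $O(n^{k-1})$ products and cannot be exceeded by a fixed margin with $o(n^k)$ products. These levels equal $E_\infty$ exactly when $k\le4$, stay strictly below the largest eigenvalue, and grow like $\sqrt{\log k}$.
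\end{abstract}

\section{Introduction}

Eigenpairs of symmetric tensors \cite{Li05,Qi05} underlie best rank-1 approximation and several methods of source separation \cite{DDV00,KR02}. In these uses a large eigenvalue is wanted, and the tensor is often available only through its products with vectors. This paper asks how large an eigenvalue can be reached with a given number of products.

\begin{definition}
Let $\Sym^m$ be the space of real symmetric tensors of order $m$ and dimension $n$, with the Frobenius inner product. For $\A\in\Sym^m$, let $f(x)=\A x^m=\ip{\A}{x^{\otimes m}}$. The vector $\A x^{m-1}=\nabla f(x)/m$ is a \emph{product}. A pair $(\lambda,x)$ is an \emph{eigenpair} if $\A x^{m-1}=\lambda x$ and $\|x\|=1$. The tensor $\A$ is \emph{Gaussian} if $\sqrt n\,\A$ is a standard Gaussian vector in $\Sym^m$.
\end{definition}

Every eigenpair has $\lambda=f(x)$, and the largest eigenvalue is the maximum of $f$ on the unit sphere. We therefore score a method by the value of $f$ at its output.

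\begin{definition}
A \emph{measurement} is a number $\ip{\A}{\cU}$ with $\cU\in\Sym^m$. A \emph{method} chooses each $\cU$ as a measurable function of the earlier answers and of a random seed independent of $\A$. It then outputs a unit vector $x$, whose \emph{value} is $f(x)$. Its computing time is unrestricted. One product counts as $n$ measurements.
\end{definition}

Our starting point is the work of Kolda and Mayo \cite{KM11}. They introduced SS-HOPM and proved that, with a large enough shift, it increases $f$ monotonically toward an eigenvalue. They observed that it tends to find large eigenvalues but can miss the largest. They left open how the number of iterations depends on $m$ and $n$, and how the method compares with general nonlinear solvers. In the worst case, computing the spectral norm of a symmetric tensor is NP-hard \cite{HL13}. Here we study a typical tensor.

For a Gaussian tensor, $f$ is the Hamiltonian of the pure spherical spin glass. The largest eigenvalue converges to a constant $E_0$, and a smaller constant, the threshold
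\[
E_\infty=2\sqrt{(m-1)/m},
\]
marks the level above which critical points are typically local maxima \cite{ABC13}. For $m=3$, these constants are about $1.657$ and $1.633$. As $m$ grows, $E_0\sim\sqrt{\log m}$ while $E_\infty<2$. Cugliandolo and Kurchan \cite{CK93} predicted that low-temperature dynamics stops at $E_\infty$, and Sellke \cite{Se23} proved this for Langevin dynamics on time scales independent of $n$. Hessian ascent \cite{Su21} and message passing \cite{EMS21} also reach $E_\infty$. Huang and Sellke \cite{HS25,HS23} proved that no algorithm with a dimension-free Lipschitz constant exceeds it. Their theorem covers the usual iterations run for a bounded number of steps, but not methods that use polynomially many products in an arbitrary way.

We determine the best value for all such methods. Throughout, $\A$ is Gaussian, $m\ge3$ is fixed, and $n\to\infty$. Our main result, Theorem~\ref{thm:main}, has three parts.
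\begin{itemize}
\item For any fixed shift $\alpha>(m-1)E_0$, SS-HOPM from a random start reaches $E_\infty-\eps$ in a number of iterations independent of $n$.
\item For some $c=c(m,\eps)>0$, no method with $cn^{\min(m,5)}$ measurements exceeds $E_\infty+\eps$, except with exponentially small probability.
\item For small enough $\eps>0$, some method with $O(n^{\min(m,5)-1})$ products does exceed $E_\infty+\eps$ with high probability.
\end{itemize}
Thus, for orders three, four and five, improving on SS-HOPM takes as many measurements as a constant fraction of all the entries. For every higher order it takes $\Theta(n^4)$ products.

This follows from a description of all polynomial budgets. For $2\le k<m$ we define a level $\Lambda_k$ by an explicit variational formula. It is approached with $O(n^{k-1})$ products (Theorem~\ref{thm:ascent}), and it is not exceeded by a fixed margin with $o(n^{k+1})$ measurements, however many rounds of adaptivity are used (Theorem~\ref{thm:lower}). Between consecutive powers of $n$, then, additional products are worth nothing. We also show that $\Lambda_{m-1}<E_0$ and that $\Lambda_k\sim\sqrt{\log k}$ for large $k$ (Theorem~\ref{thm:top}).

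The number five has a simple origin. About $n^{k-1}$ products reveal the derivatives of $f$ up to order $k$ at one point. Consider a step of squared length $\delta$ from that point. Optimizing the step exactly, rather than following Hessians, gains an amount of order $\delta^5$. Not knowing the derivatives beyond order $k$ costs an amount of order $\delta^{k+1}$. The gain wins for $k=5$. For $k=4$ the two orders tie, and we prove that the cost wins at every step length.

Lower bounds on adaptive products have been proved for matrices \cite{SER17}, for Kronecker-structured queries \cite{MSW25}, and for spiked tensors \cite{PCA27}. Those arguments hide a planted vector, whereas here nothing is planted. Our proofs borrow three ideas: Subag's orthogonal increments \cite{Su21} and his use of many orthogonal replicas to obtain uniform concentration \cite{Su24}, Chatterjee's proof of disorder chaos \cite{Ch09}, and the Gaussian shift argument behind Lata{\l}a's entropy estimates \cite{La06}.

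\section{Preliminaries}

Let $\Gamma$ and $\Sigma$ be the unit ball and sphere of $\R^n$, and let $P_S$ be the orthogonal projector onto a subspace $S$. We write
\[
\xi(q)=q^m,\qquad \sigma(q)=\sqrt{\xi''(q)},\qquad\text{so that}\qquad E_\infty=\int_0^1\sigma(q)\,dq .
\]
Unless stated otherwise, $C$ denotes a constant that depends only on $m$ and may change from line to line. ``With high probability'' means with probability tending to one as $n\to\infty$.

\subsection{Tensors}
We write $u_1\cdots u_p$ for the symmetrized tensor product of $p$ vectors, so that $x^p=x^{\otimes p}$. If $s_1,\dots,s_p$ are independent uniform signs, then
\begin{equation}\label{eq:polar}
u_1\cdots u_p=\frac{p^p}{p!}\,\E\Big[s_1\cdots s_p\Big(\frac1p\sum_i s_iu_i\Big)^p\Big].
\end{equation}
In particular, the vector $\A u_1\cdots u_{m-1}$ can be computed from $2^{m-1}$ products, and all of $\A$ from $O(n^{m-1})$ products. The spectral norm is $\|\A\|_\op=\max\{\ip{\A}{u_1\cdots u_m}:u_i\in\Gamma\}$. It equals $\max_\Sigma|f|$ by Banach's theorem \cite{Ba38}. A vector $r$ is \emph{$\gamma$-orthogonal} to a set $\sL$ if $|r^Tu|\le\gamma$ for all $u\in\sL$.

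\subsection{Gaussian measure}

\begin{property}[Concentration \cite{Le01}]\label{prop:conc}
Let $z$ be a standard Gaussian vector and $s>0$. If $F$ is $L$-Lipschitz, then $\Pr(F(z)\ge\E F+s)\le e^{-s^2/(2L^2)}$. If $\Pr(z\in\Omega)\ge1/2$, then $\Pr(\mathrm{dist}(z,\Omega)\ge s)\le e^{-s^2/2}$.
\end{property}

The \emph{transcript} of a method is the list of its measurements and their answers.

\begin{lemma}\label{lem:cond}
Stop a deterministic method at a time determined by its transcript, and let $S$ be the span of the tensors measured so far.

{\rm(a)} Given the transcript, $P_S\A$ is known, and $P_{S^\perp}\A$ is distributed as $P_{S^\perp}\A'$ for an independent Gaussian tensor $\A'$.

{\rm(b)} There is $C_0=C_0(m)\ge1$ such that, for each $\theta\in(0,1)$, the following holds with probability at least $1-e^{-n}$. We have $\|P_S\A\|_\op\le C_0$, and
\[
|\ip{P_S\A}{u_1\cdots u_m}|\le C_0\sqrt\theta\quad\text{for all } u_i\in\Gamma \text{ with } \|P_S(u_1\cdots u_m)\|\le\theta .
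\]
\end{lemma}
\begin{proof}
Discard redundant measurements and orthonormalize the rest as they are made. By induction, each new answer $\sqrt n\ip{\A}{\cU_t}$ is standard normal given the past, and the unmeasured component remains Gaussian. This gives (a). It also shows that, for a fixed tensor $\cT$ and $s\in\R$, the variable $\exp(s\sqrt n\ip{P_S\A}{\cT}-s^2\|P_S\cT\|^2/2)$ has mean one. Hence
\[
\Pr\big(|\ip{P_S\A}{\cT}|\ge a,\ \|P_S\cT\|\le b\big)\le2e^{-na^2/(2b^2)} .
\]
Apply this with $b=1$ and $a=C$ to all products of $m$ vectors from a $1/(2m)$-net of $\Gamma$. This bounds $\|P_S\A\|_\op$. Then apply it with $b=(m+1)\theta$ and $a=C\theta\sqrt{\log(3/\theta)}$ to the at most $(3/\theta)^{mn}$ products from a $\theta$-net. Moving to this net changes $\|P_S(u_1\cdots u_m)\|$ by at most $m\theta$ and the inner product by at most $m\theta\|P_S\A\|_\op$.
\end{proof}

Taking $S=\Sym^m$ gives $\|\A\|_\op\le C_0$ with the same probability. The same tail bound gives $\E\|\A\|_\op^2\le C$.

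\subsection{Spherical spin glasses}
Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=0$. A \emph{$\zeta$-field} is a centered Gaussian process on $\R^n$ with covariance $\zeta(d^Td')/n$. It is a sum of independent multiples of Gaussian forms, so its Lipschitz constant on $\Gamma$ has a second moment bounded uniformly in $n$. For example, $f$ is a $\xi$-field.

\begin{property}[Ground state; {\cite[Theorem 1 and Proposition 3]{CS17}}, see also \cite{JT17}]\label{prop:gs}
If $H$ is a $\zeta$-field and $\Delta\ge0$, then $\E\max_{\|d\|^2=\Delta}H(d)$ converges to
\begin{equation}\label{eq:G}
G(\zeta,\Delta)=\inf_w\frac12\Big[\zeta'(0)w(0)+\int_0^\Delta\Big(\zeta''w+\frac1w\Big)dt\Big],
\end{equation}
where $w$ ranges over positive, concave, nonincreasing functions on $[0,\Delta]$. For $E_0=E_0(m)=G(\xi,1)$, the infimum is attained by an affine function with negative slope. Moreover $E_0=(m+z)/\sqrt{m(1+z)}$, where $z>0$ solves $(1+z)\log(1+z)/z^2-1/z=1/m$.
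\end{property}

In \cite{CS17} the radius is normalized and the linear term is deterministic. Rescaling and rotation give the form above. Since the minimizer is not $1/\sigma$, we have $E_0>E_\infty$. Since $z\sim m\log m$, we have $E_0\sim\sqrt{\log m}$. Finally, $w(0)$ is at least the average of $w$, so for $\Delta>0$
\begin{equation}\label{eq:Glow}
G(\zeta,\Delta)\ge\int_0^\Delta\sqrt{\zeta''(t)+\zeta'(0)/\Delta}\;dt .
\end{equation}

\begin{property}[State evolution; linear case of {\cite[Proposition 3.1]{EMS21}}]\label{prop:se}
Fix real numbers $r_{tj}$ for $0\le j\le t$. Define $g_{00}=1$ and $g_{0j}=g_{j0}=0$ for $j\ge1$, and recursively
\[
c_{ts}=\sum_{j,l}r_{tj}r_{sl}g_{jl},\qquad g_{t+1,s+1}=\xi'(c_{ts}).
\]
Let $z_0\sim N(0,I/n)$ be independent of $\A$, and set
\[
u_t=\sum_{j=0}^tr_{tj}z_j,\qquad z_{t+1}=\nabla f(u_t)-\sum_{j=1}^t\xi''(c_{t,j-1})\,r_{tj}\,u_{j-1}.
\]
Then $z_j^Tz_l\to g_{jl}$ in probability for all fixed $j$ and $l$.
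\end{property}

\section{SS-HOPM on Gaussian tensors}

SS-HOPM with a positive shift $\alpha$ is the iteration
\[
x_{t+1}=\frac{\A x_t^{m-1}+\alpha x_t}{\|\A x_t^{m-1}+\alpha x_t\|},\qquad\lambda_t=f(x_t).
\]
Kolda and Mayo \cite[\S4.1]{KM11} show that $f(x)+\alpha\|x\|^m$ is convex when $\alpha>(m-1)\|\A\|_\op$. The gradient inequality for this function gives
\begin{equation}\label{eq:mono}
\lambda_{t+1}-\lambda_t\ge\|\nabla f(x_t)+m\alpha x_t\|\,(1-x_t^Tx_{t+1}).
\end{equation}
Sellke's analysis of Langevin dynamics \cite{Se23} relies on noise to leave saddle points. SS-HOPM has no noise. We use instead that all the coefficients in its state evolution are nonnegative.

\begin{theorem}\label{thm:sshopm}
Fix $\alpha>(m-1)E_0$ and $\eps>0$, and let $x_0$ be uniform on $\Sigma$ and independent of $\A$. There is $t=t(m,\alpha,\eps)$ such that, with high probability, $\lambda_t\ge E_\infty-\eps$ and $\|\A x_t^{m-1}-\lambda_tx_t\|\le\eps$.
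\end{theorem}
\begin{proof}
Put $a=m\alpha$. In Property~\ref{prop:se}, take $r_{00}=1$, let $r_{t,t+1}=0$, and define
\begin{equation}\label{eq:resp}
\nu_tr_{t+1,l}=ar_{tl}+\delta_{l,t+1}+\sum_{j=l+1}^t\xi''(c_{t,j-1})\,r_{tj}\,r_{j-1,l},
\end{equation}
where $\nu_t>0$ is chosen to make $c_{t+1,t+1}=1$. By induction, all the numbers $r$, $c$ and $g$ are nonnegative. Since $g_{ll}=m$ for $l\ge1$, it follows that $\nu_t\ge\sqrt m$ and that $mr_{tl}^2\le c_{tt}=1$ for $l\ge1$.

Equation \eqref{eq:resp} says that $\nu_tu_{t+1}=\nabla f(u_t)+au_t$. Take $x_0=z_0/\|z_0\|$. On bounded sets, $\nabla f$ has a bounded Lipschitz constant with high probability. Hence $\|u_t-x_t\|\to0$ in probability for each $t$, by induction. Therefore $x_t^Tx_s\to c_{ts}$ and $\lambda_t\to\ell_t$, where $m\ell_t+a=\nu_tc_{t+1,t}$.

Since $\|\A\|_\op\to E_0$ in probability, \eqref{eq:mono} gives $\ell_{t+1}-\ell_t\ge\nu_t(1-c_{t+1,t})$. So $\ell_t$ increases to a limit $\ell_*\le E_0$, $c_{t+1,t}\to1$, and $\nu_t\to\nu=m\ell_*+a$. The residual at step $t$ converges in probability to $(\nu_t/m)(1-c_{t+1,t}^2)^{1/2}$, which is small for large $t$.

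It remains to show that $\ell_*\ge E_\infty$. The $c_{ts}$ are inner products of unit vectors, so $c_{t+s,t}\to1$ for each fixed $s$. By \eqref{eq:resp} and induction on $s$, the limits $\rho_s=\lim_{l\to\infty}r_{l+s,l}$ exist, and
\[
\nu\rho_0=1,\qquad\nu\rho_{s+1}=a\rho_s+\sigma(1)^2\sum_{i=0}^{s-1}\rho_i\rho_{s-1-i}.
\]
They lie in $[0,1]$, so $F=\sum_s\rho_sz^s$ is finite and positive for $0<z<1$. It satisfies
\[
\nu F=1+azF+\sigma(1)^2z^2F^2\ge(a+2\sigma(1))zF .
\]
Letting $z\to1$ gives $m\ell_*\ge2\sigma(1)=mE_\infty$.
\end{proof}

\section{Jet ascent and its optimality}

In this section we fix $2\le k\le m-1$ and describe a method that uses derivatives up to order $k$. There are two results. Theorem~\ref{thm:ascent} shows that this method approaches a level $\Lambda_k$ with $O(n^k)$ measurements. Theorem~\ref{thm:lower} shows that no method with $o(n^{k+1})$ measurements does better by a fixed margin.

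The \emph{jet space} at $y\in\R^n$ is
\[
J(y)=\spn\{y^{m-k}u_1\cdots u_k:u_i\in\R^n\}.
\]
It has dimension at most $n^k$, it contains $y^{m-j}u_1\cdots u_j$ for all $j\le k$, and $J(0)=\{0\}$. By \eqref{eq:polar}, it can be measured with $O(n^{k-1})$ products.

Let $y$, $\bar d$ and $d$ be mutually orthogonal. They stand for the previous point, the previous step and the next step. Expand
\begin{equation}\label{eq:split}
\begin{split}
(y+\bar d+d)^m-(y+\bar d)^m&=\sum_{j\ge1,\,l\ge0}\frac{m!}{j!\,l!\,(m-j-l)!}\,y^{m-j-l}\bar d^{\,l}d^j\\
&=\cB(d)+\cP(d)+\cQ(d)+\cR(d),
\end{split}
\end{equation}
where the four parts collect the following terms:
\[
\cB:\ j=1,\ j+l\le k;\qquad\cP:\ j\ge2,\ j+l\le k;\qquad\cQ:\ j\le k<j+l;\qquad\cR:\ j>k .
\]
Thus $\cB(d)$ and $\cP(d)$ lie in $J(y)$, and $\cQ(d)$ lies in $J(y+\bar d)$. Terms with different $(j,l)$ are orthogonal, so each part has norm at most one when $y+\bar d+d\in\Gamma$.

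Let $T_q$ be the Taylor polynomial of $\xi''$ at $q$ of degree $k-2$. For $\bar q\le q$, put
\[
v(\bar q,q)=\int_{\bar q}^q(\xi''-T_{\bar q})\,ds,\qquad\zeta_{\bar q,q}(t)=v(\bar q,q)\,t+\sum_{j=2}^k\frac{\xi^{(j)}(q)}{j!}\,t^j .
\]
Take $\bar q=\|y\|^2$ and $q=\|y+\bar d\|^2$. The binomial theorem shows that, for $d$ and $d'$ orthogonal to $y$ and $\bar d$,
\begin{equation}\label{eq:cov}
\ip{\cP(d)}{\cP(d')}+\ip{\cQ(d)}{\cQ(d')}=\zeta_{\bar q,q}(d^Td').
\end{equation}

\begin{definition}\label{def:level}
For a partition $0=q_0<q_1<\dots<q_K=1$, let $q_{-1}=0$ and $\Delta_i=q_{i+1}-q_i$. Let $v_i=v(q_{i-1},q_i)$ and $G_i=G(\zeta_{q_{i-1},q_i},\Delta_i)$. The \emph{level} $\Lambda_k=\Lambda_k(m)$ is the supremum of $\sum_{i=0}^{K-1}G_i$ over all partitions.
\end{definition}

Note that $G_0=0$, because $k<m$. Given points $x_{-1}=x_0=0,x_1,x_2,\dots$ with mutually orthogonal steps $d_i=x_{i+1}-x_i$, we write $\cB_i,\cP_i,\cQ_i,\cR_i$ for the parts of \eqref{eq:split} with $y=x_{i-1}$ and $\bar d=d_{i-1}$. We let $b_i$ be the vector with $b_i^Td=\ip{\A}{\cB_i(d)}$. The method is shown in Algorithm~\ref{alg:jet}.

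\begin{algorithm}
\caption{Jet ascent}\label{alg:jet}
\begin{algorithmic}[1]
\Require A partition $0=q_0<\dots<q_K=1$. Let $x_{-1}=x_0=0$.
\For{$i=0,\dots,K-1$}
\State Measure $J(x_i)$
\State $d_i\gets\arg\max\{\ip{\A}{\cP_i(d)+\cQ_i(d)}:\|d\|^2=\Delta_i,\ d\perp x_1,\dots,x_i,b_i\}$
\State $x_{i+1}\gets x_i+d_i$
\EndFor
\State Output $x_K$
\end{algorithmic}
\end{algorithm}

\subsection{Properties of a single step}
The point at which a step begins depends on $\A$, so we need estimates that hold at all points simultaneously. The first lemma says that a field with no linear term can be optimized in many orthogonal directions at once.

\begin{lemma}\label{lem:orth}
Let $X$ be a $\zeta_X$-field with $\zeta_X'(0)=0$, and let $Y_1,\dots,Y_\ell$ be $\zeta_Y$-fields, all independent. For fixed $\ell$ and $\Delta$,
\[
\E\max\frac1\ell\sum_{a=1}^\ell(X+Y_a)(d_a)\to G(\zeta_X+\zeta_Y,\Delta),
\]
where the maximum is over mutually orthogonal vectors with $\|d_a\|^2=\Delta$.
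\end{lemma}
\begin{proof}
The upper bound is immediate from Property~\ref{prop:gs}. For the lower bound, rescale to $\Delta=1$. Let $X_a=\sqrt\rho\,X+\sqrt{1-\rho}\,X_a'$, where the $X_a'$ are independent copies of $X$. Fix $\beta>0$. Given the fields, draw the $d_a$ independently from the densities on $\Sigma$ proportional to $e^{\beta n(X_a+Y_a)}$. Let $R=d_1^Td_2$.

We first show that $\E R^2\to0$ for each $\rho<1$, following Chatterjee \cite{Ch09}. Let $\psi(\rho,s)=\E e^{snR^2}$ for $s\ge0$. Draw further independent samples $d_1'$ and $d_2'$ from the first two densities. Gaussian integration by parts gives
\[
\partial_\rho\psi=\beta^2n\,\E\Big[e^{snR^2}\big(\zeta_X(R)-\zeta_X(d_1^Td_2')-\zeta_X(d_1'^Td_2)+\zeta_X(d_1'^Td_2')\big)\Big].
\]
The four inner products have the same law, and $|\zeta_X(t)|\le\zeta_X(1)t^2$ on $[-1,1]$. H\"older's inequality, applied to each term of the exponential series, yields $\partial_\rho\psi\le L\,\partial_s\psi$ with $L=1+4\beta^2\zeta_X(1)$. For $\rho_0=1/(8L)$, it follows that $\psi(\rho_0,1/8)\le\psi(0,1/4)$. At $\rho=0$ the two vectors are independent and uniform, so $\psi(0,1/4)\le\sqrt2$. Hence $\E R^2=O(1/n)$ at $\rho=\rho_0$.

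Now $\E R^2=\E\ip{F(X_1)}{F(X_2)}$, where $F(X_1)=\E[d_1d_1^T\mid X_1]$ does not depend on $\rho$ as a function. The Hermite expansion of $F$ gives $\E R^2=\sum_ja_j\rho^j$ with $a_j\ge0$ and $\sum_ja_j\le1$. The bound at $\rho_0$ forces each $a_j\to0$, which proves the claim.

In the rest of this proof, $C$ may depend on $\zeta_X$ and $\zeta_Y$. Put $H=X_a+Y_a$. By Jensen's inequality, the mean of $H(d_a)$ given $H$ is at least $(\beta n)^{-1}\log\int e^{\beta nH}$, where the integral is over the uniform probability measure on $\Sigma$. Restrict the integral to a cap of radius $\delta$ about the maximizer. This gives
\[
\E H(d_a)\ge\E\max\nolimits_\Sigma H-C\delta-\beta^{-1}\log(3/\delta).
\]
Replacing $X_a$ by $X$ costs at most $C\sqrt{1-\rho}$ in expectation. Orthonormalizing the $d_a$ costs $o(1)$, since $\E R^2\to0$. Let $n\to\infty$, and then let $\rho\to1$, $\beta\to\infty$ and $\delta\to0$ in that order.
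\end{proof}

For orthogonal $y$ and $\bar d$, a number $\Delta\ge0$, and a subspace $W\subset\R^n$, define
\[
\Phi(W)=\E'\max\{\ip{\A}{\cP(d)}+\ip{\A'}{\cQ(d)}:\|d\|^2=\Delta,\ d\perp y,\bar d,W\}.
\]
Here $\E'$ averages over an independent Gaussian tensor $\A'$. Note that $\Phi$ depends on $\A$ only through $P_{J(y)}\A$.

\begin{lemma}\label{lem:step}
Given $\eta>0$ and $D\ge1$, there is $M$ such that the following holds for large $n$ with probability at least $1-2e^{-n}$. For all orthogonal $y,\bar d$ and all $\Delta\ge0$ with $\|y\|^2+\|\bar d\|^2+\Delta\le1$,
\[
\inf_{\dim W\le M}\Phi(W)\le G+\eta\qquad\text{and}\qquad\inf_{\dim W\le D}\Phi(W)\ge G-\eta,
\]
where $G=G(\zeta_{\bar q,q},\Delta)$, $\bar q=\|y\|^2$ and $q=\|y+\bar d\|^2$.
\end{lemma}
\begin{proof}
Write $y=\|y\|e_1$ and $\bar d=\|\bar d\|e_2$ with $e_1,e_2$ orthonormal. For independent copies $\A_1',\dots,\A_\ell'$, let
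\[
\Psi=\E'\max\frac1\ell\sum_{a=1}^\ell\big(\ip{\A}{\cP(d_a)}+\ip{\A_a'}{\cQ(d_a)}\big).
\]
The maximum is over mutually orthogonal $d_a\perp e_1,e_2$ with $\|d_a\|^2=\Delta$.

By \eqref{eq:cov} and Lemma~\ref{lem:orth} in dimension $n-2$, we have $\E\Psi\to G$. The convergence is uniform in the radii $\|y\|,\|\bar d\|,\sqrt\Delta$, because $\E\Psi$ is $C$-Lipschitz in them. The tensors $\cP(d_a)$ are mutually orthogonal and have norm at most one, so $\Psi$ is an $(\ell n)^{-1/2}$-Lipschitz function of $\sqrt n\A$. Therefore
\[
\Pr(|\Psi-\E\Psi|>\eta/8)\le2e^{-\ell n\eta^2/128}.
\]
When $\|\A\|_\op\le C_0$, the function $\Psi$ is $C$-Lipschitz in the radii and in $(e_1,e_2)$. Take a union bound over a net of $(C/\eta)^{2n+3}$ parameter values. For $\ell$ large, this gives $|\Psi-G|\le\eta/2$ for all parameters and $\|\A\|_\op\le C_0$, with the stated probability.

Choose $d_1,d_2,\dots$ in turn, letting $d_a$ maximize the $a$th summand subject to being orthogonal to $e_1,e_2,d_1,\dots,d_{a-1}$. Given the earlier choices, this summand has mean $\Phi(W)$ for some $W$ of dimension at most $\ell+1$. So the first inequality holds with $M=\ell+1$.

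For the second, let $\dim W\le D$. We may assume that $W\perp y,\bar d$. The maximizers in $\Psi$ satisfy $\sum_a\|P_Wd_a\|^2\le D$. Each $d_a$ is within $2\|P_Wd_a\|$ of a vector of the same length orthogonal to $y$, $\bar d$ and $W$. The Cauchy--Schwarz inequality gives $\Psi\le\Phi(W)+C\sqrt{D/\ell}$, and it suffices to take $\ell$ large.
\end{proof}

\subsection{Analysis of jet ascent}

\begin{theorem}\label{thm:ascent}
Let $2\le k\le m-1$ and $\eps>0$. For a suitable partition, independent of $n$, Algorithm~\ref{alg:jet} uses $O(n^{k-1})$ products and has $f(x_K)\ge\Lambda_k-\eps$ with high probability.
\end{theorem}
\begin{proof}
Choose a partition with $\sum_iG_i\ge\Lambda_k-\eps/2$, and let $S_i=J(x_0)+\dots+J(x_{i-1})$. For $d\perp x_1,\dots,x_i$, each term of $\cQ_i(d)$ has more than $k$ factors orthogonal to $x_0,\dots,x_{i-1}$. Hence $\cQ_i(d)\perp S_i$. Likewise $\cR_i(d_i)\perp S_{i+1}$.

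Condition on the transcript before $J(x_i)$ is measured. By Lemma~\ref{lem:cond}(a), the maximum in line 3 has conditional mean $\Phi(W)$ with $W=\spn(x_1,\dots,x_i,b_i)$. By Property~\ref{prop:conc}, it differs from this mean by $o(1)$ in probability. Lemma~\ref{lem:step} with $D=K$ and $\eta=\eps/(4K)$ gives $\Phi(W)\ge G_i-\eta$ with high probability.

Next, $\ip{\A}{\cB_i(d_i)}=0$ by the choice of $d_i$. Given the transcript after $J(x_i)$ is measured, $\ip{\A}{\cR_i(d_i)}$ is centered Gaussian with variance at most $1/n$. Summing \eqref{eq:split} over $i$ completes the proof.
\end{proof}

The output can be turned into an approximate eigenpair at little cost. When $\|\A\|_\op\le C_0$, \eqref{eq:mono} shows that $O(\eps^{-2})$ steps of SS-HOPM with $\alpha=mC_0$ produce an iterate with residual at most $\eps$ and no smaller value.

\subsection{Directions that the measurements miss}
We now turn to arbitrary methods. The aim is to show that $o(n^{k+1})$ measurements say almost nothing about the derivatives of order $k+1$ along a direction, unless that direction correlates with one of $e^{o(n)}$ exceptional vectors. The key estimate does not involve $n$.

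\begin{lemma}\label{lem:pack}
Let $p\ge1$ and $\theta\in(0,1)$. There are $\gamma_1,C_1>0$, depending only on $p$ and $\theta$, with the following property. Let $S\subset\Sym^p$ have dimension at most $N$, where $N\ge1$. If $r_1,\dots,r_\ell\in\Gamma$ satisfy $\|P_Sr_i^p\|\ge\theta$ and $|r_i^Tr_j|\le\gamma_1$ for $i\ne j$, then $\ell\le\exp(C_1N^{1/p})$.
\end{lemma}
\begin{proof}
Let $\He_j(z)=\E(z+\sqrt{-1}\,g)^{\otimes j}$ be the Hermite tensors, where $g$ is standard Gaussian in $\R^n$. They satisfy
\[
\He_p(z+u)=\sum_{j=0}^p\binom pj\He_j(z)\,u^{p-j},
\]
with symmetrized products. Also $\E\ip{\cT}{\He_j(z)}^2=j!\,\|\cT\|^2$ for $\cT\in\Sym^j$ and standard Gaussian $z$. By Markov's inequality, the set
\[
\Omega=\{z:\|P_S\He_p(z)\|^2\le2\,p!\,N\}
\]
has Gaussian measure at least $1/2$. Put $\delta=\theta/(p2^p)$ and $t^2=C_1N^{1/p}$. The set $F=\{z:\mathrm{dist}(z,\Omega)\ge\delta t\}$ has Gaussian measure at most $e^{-\delta^2t^2/2}$.

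Fix $i$, and choose a unit tensor $\cT\in S$ with $\ip{\cT}{r_i^p}\ge\theta$. For $\|e\|\le\delta$ we have $\ip{\cT}{(r_i+e)^p}\ge\theta/2$. The contraction of $\cT$ with $\He_j(z)$ has mean squared norm $j!$. So, with probability at least $1/2$, these contractions are bounded for all $1\le j\le p$ by a constant depending only on $p$. For such $z$ and all $\|e\|\le\delta$,
\[
\ip{\cT}{\He_p(z+t(r_i+e))}\ge\theta t^p/2-O_p(t^{p-1})>\sqrt{2\,p!\,N},
\]
provided that $C_1$ is large. Thus $z+tr_i\in F$ with probability at least $1/2$.

The uniform mixture of the laws $N(tr_i,I)$ therefore gives $F$ mass at least $1/2$. Its density with respect to $N(0,I)$ has second moment $\ell^{-2}\sum_{i,j}e^{t^2r_i^Tr_j}$. By the Cauchy--Schwarz inequality,
\[
\frac14\le e^{-\delta^2t^2/2}\big(e^{\gamma_1t^2}+e^{t^2}/\ell\big).
\]
Take $\gamma_1=\delta^2/4$. If $\ell>e^{t^2}$, the right side is at most $2e^{-\delta^2t^2/4}$, which is less than $1/4$ for large $C_1$.
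\end{proof}

\begin{lemma}\label{lem:list}
Let $1\le p\le m$ and $\theta\in(0,1)$. There are $\gamma_0\in(0,1)$ and $C_2>0$, depending only on $p$ and $\theta$, and for each subspace $S\subset\Sym^m$ a list $\sL(S)\subset\Gamma$ of at most $\exp(C_2(\dim S)^{1/p})$ vectors, with the following property. If $u_1,\dots,u_m\in\Gamma$ and $u_1,\dots,u_p$ are $\gamma_0$-orthogonal to $\sL(S)$, then $\|P_S(u_1\cdots u_m)\|\le\theta$.
\end{lemma}
\begin{proof}
Let $\sL(\{0\})$ be empty. Otherwise, unfold an orthonormal basis of $S$ into $n^p\times n^{m-p}$ matrices $U_a$. The matrix $Z=\sum_aU_aU_a^T$ is positive semidefinite, has range in $\Sym^p$, and has trace $\dim S$. Let $S'$ be the span of its eigenvectors with eigenvalue above $\theta^2/4$. Then $\dim S'\le4\theta^{-2}\dim S$. For $\cT\in\Sym^p$ we have
\[
\|P_S(\cT u_{p+1}\cdots u_m)\|^2\le\min(\|\cT\|^2,\ip{\cT}{Z\cT}).
\]
Splitting $u_1\cdots u_p$ along $S'$ and its complement gives
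\[
\|P_S(u_1\cdots u_m)\|\le\|P_{S'}(u_1\cdots u_p)\|+\theta/2 .
\]

Let $\theta'=\theta\,p!/(2p^p)$, and take $\gamma_1$ from Lemma~\ref{lem:pack} for $\theta'$. Scan a fixed dense sequence in $\Gamma$. Keep a vector $r$ if $\|P_{S'}r^p\|>\theta'$ and $r$ is $\gamma_1$-orthogonal to the vectors already kept. Lemma~\ref{lem:pack} bounds the size of the resulting list $\sL(S)$.

Put $\gamma_0=\gamma_1/2$. If $r\in\Gamma$ is $\gamma_0$-orthogonal to the list, then $\|P_{S'}r^p\|\le\theta'$, since otherwise infinitely many nearby vectors would have been kept. Apply this to the signed averages in \eqref{eq:polar} to obtain $\|P_{S'}(u_1\cdots u_p)\|\le\theta/2$.
\end{proof}

\subsection{Optimality among all methods}
We replay an arbitrary method and decompose its output into orthogonal steps. A step is taken just before a measurement would reveal high-order information about the remaining part of the output. The steps can be specified with so few bits that a union bound lets us treat them as if the method had announced them in advance.

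\begin{theorem}\label{thm:lower}
Let $2\le k\le m-1$ and $\eps>0$. There are $c>0$ and $n_0$, depending only on $m$ and $\eps$, such that for $n\ge n_0$ the output $x$ of every method with at most $cn^{k+1}$ measurements satisfies
\[
\Pr\big(f(x)>\Lambda_k+\eps\big)\le e^{-cn}.
\]
\end{theorem}
\begin{proof}
We may fix the seed and assume that $\eps<1$. It suffices to prove the bound with $C\eps$ in place of $\eps$.

\emph{Constants.} Let $\theta=(\eps/C_0)^2$, and take $\gamma_0$, $C_2$ and $\sL$ from Lemma~\ref{lem:list} with $p=k+1$. Set
\[
\gamma=\eps\gamma_0/3,\qquad K_0=\lfloor\gamma^{-2}\rfloor+1,\qquad\eta=\eps/K_0 .
\]
Take $M$ from the first inequality of Lemma~\ref{lem:step} for this $\eta$, and set
\[
\gamma'=\min(\gamma,\eta/\sqrt M),\qquad D=\lfloor\gamma'^{-2}\rfloor+1 .
\]
The constant $c$ will be chosen last.

\emph{The replay.} Algorithm~\ref{alg:replay} maintains the measured subspace $S\subset\Sym^m$, a subspace $V\subset\R^n$, a point $y\in V$, and the residual $r=P_{V^\perp}x$. To \emph{absorb} a vector $u\in\Gamma\setminus V$, let $e$ be the unit vector along $P_{V^\perp}u$. Add $e$ to $V$, and add $[x^Te]\,e$ to $y$, where $[\cdot]$ rounds toward zero to a multiple of $1/n$. This keeps $y$ in $\Gamma$ and lowers $\|r\|^2$ by at least $(r^Tu)^2$.

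For $i\ge1$ and a candidate $y$ for the point $x_i$, the list $\sM_i(y)$ consists of the following vectors. Here $b_i$ and $\Phi$ refer to the previous point $x_{i-1}$ and the previous step $y-x_{i-1}$.
\begin{enumerate}
\item The vectors of $\sM_{i-1}(x_{i-1})$, which is empty for $i=1$.
\item The vectors of $\sL(S)$ and $\sL(S+J(y))$.
\item The vector $b_i/\max(1,\|b_i\|)$.
\item For each multiple $\Delta$ of $n^{-2}$ in $[0,1-\|y\|^2]$, an orthonormal basis of a subspace $W_\Delta\perp x_{i-1},y$ with $\dim W_\Delta\le M$ and $\Phi(W_\Delta)\le\inf_{\dim W\le M}\Phi(W)+\eta$.
\end{enumerate}
Because $J(x_{i-1})\subset S$, the list is a function of $y$, the earlier points and the transcript. By continuity of $\Phi$, the $W_\Delta$ can be chosen measurably.

\begin{algorithm}
\caption{Replay of a method with output $x$}\label{alg:replay}
\begin{algorithmic}[1]
\State $S\gets\{0\}$, $V\gets\{0\}$, $y\gets0$, $x_0\gets0$, $i\gets0$
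\While{the method has a next measurement $\cU$}
\If{$r$ is $\gamma$-orthogonal to $\sL(S+\spn\,\cU)$}
\State Measure $\cU$ and add it to $S$
\Else
\State Absorb some $u\in\sL(S+\spn\,\cU)$ with $|r^Tu|>\gamma$; \ $i\gets i+1$
\State While some $u\in\sM_i(y)$ has $|r^Tu|>\gamma'$, absorb $u$
\State $x_i\gets y$; \ $S_i\gets S$; \ measure $J(x_i)$ and add it to $S$
\EndIf
\EndWhile
\State Absorb $x$ if $r\ne0$; \ $K\gets i+1$; \ $x_K\gets y$; \ $S_K\gets S$
\end{algorithmic}
\end{algorithm}

Since $\|r\|^2$ starts at one, $K\le K_0$ and there are at most $D$ absorptions. For large $n$, all the subspaces passed to $\sL$ have dimension at most $2cn^{k+1}$. The steps $d_i=x_{i+1}-x_i$ are mutually orthogonal, and each $\|d_i\|^2$ is a multiple of $n^{-2}$.

Let $r_i$ be the residual when $x_i$ is defined, so that $r_K=0$. Then $\|d_i-(r_i-r_{i+1})\|\le\sqrt D/n$. For $1\le i<K$, the vector $r_i$ is $\gamma'$-orthogonal to $\sM_i(x_i)$, and these lists are nested. At every test in line 2, $r$ is $\gamma$-orthogonal to $\sL(S)$; this is ensured by line 3 after a measurement of the method, and by line 7 after a jet. In particular, $r_i$ is $\gamma$-orthogonal to $\sL(S_{i+1})$. For large $n$ we conclude that
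\begin{align}
&d_i\text{ is $3\gamma$-orthogonal to }\sL(S_{i+1})&&(0\le i<K),\label{eq:F1}\\
&d_i\text{ is $3\gamma'$-orthogonal to }\sM_i(x_i)\supset\sL(S_i)&&(1\le i<K).\label{eq:F2}
\end{align}

\emph{Records.} The replay is not a method, because it uses $x$ before $x$ has been computed. However, it uses $x$ only through a short \emph{record}. For each absorption, the record gives the number of the method's measurements that precede it, the line in which it occurs, the position of $u$ in its list, and the rounded coefficient. The absorption in line 11 needs no position, since $x$ is known by then. For large $n$, the number of possible records is at most
\begin{equation}\label{eq:records}
\exp\big(2DC_2(2c)^{1/(k+1)}n\big).
\end{equation}

For each fixed record, run Algorithm~\ref{alg:replay} with the record in place of the tests and coefficients. Halt if an entry is meaningless or would take $y$ outside $\Gamma$. This is a deterministic adaptive procedure to which Lemma~\ref{lem:cond} applies. It agrees with the replay when the record is the true one. Consider the following events for this run, for each $i$ at which the objects are defined.
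\begin{itemize}
\item[(E1)] The conclusion of Lemma~\ref{lem:cond}(b) holds for $S_i$.
\item[(E2)] $|\ip{P_{S_{i+1}^\perp}\A}{\cR_i(d_i)}|\le\eta$.
\item[(E3)] For each $\Delta$ in item 4, every $d\perp x_{i-1},d_{i-1},W_\Delta$ with $\|d\|^2=\Delta$ satisfies
\[
\ip{\A}{\cP_i(d)}+\ip{P_{S_i^\perp}\A}{\cQ_i(d)}\le\Phi(W_\Delta)+\eta .
\]
\end{itemize}
Event (E1) fails with probability at most $e^{-n}$. The step $d_i$ is determined by the transcript when $S_{i+1}$ is defined, so (E2) fails with probability at most $2e^{-n\eta^2/2}$.

For (E3), condition on the transcript when $S_i$ is defined. The first term and $W_\Delta$ are then fixed, and $P_{S_i^\perp}\A$ is distributed as $P_{S_i^\perp}\A'$. By Jensen's inequality, adding the independent centered tensor $P_{S_i}\A'$ can only increase the mean of the maximum over $d$. So this mean is at most $\Phi(W_\Delta)$. By Property~\ref{prop:conc}, (E3) fails with probability at most $(n^2+1)e^{-n\eta^2/2}$.

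None of these exponential rates depends on $c$. In view of \eqref{eq:records}, we can choose $c$ so small that, with probability at least $1-e^{-cn}$, all these events hold for all records, the conclusion of Lemma~\ref{lem:step} holds, and $\|\A\|_\op\le C_0$. We work on this event and use the true record.

\emph{Adding up the steps.} Let $q_i=\|x_i\|^2$, and define $\Delta_i$ and $G_i$ as in Definition~\ref{def:level}. By \eqref{eq:split}, with all parts evaluated at $d_i$,
\begin{equation}\label{eq:five}
\begin{split}
f(x_{i+1})-f(x_i)={}&b_i^Td_i+\big(\ip{\A}{\cP_i}+\ip{P_{S_i^\perp}\A}{\cQ_i}\big)\\
&+\ip{P_{S_{i+1}^\perp}\A}{\cR_i}+\ip{P_{S_i}\A}{\cQ_i}+\ip{P_{S_{i+1}}\A}{\cR_i}.
\end{split}
\end{equation}
For $i=0$, only the terms containing $\cR_0$ are nonzero. The first term is at most $C\eta$, by \eqref{eq:F2} and $\|b_i\|\le C$. The third is at most $\eta$, by (E2).

For the second term, \eqref{eq:F2} gives $\|P_{W_{\Delta_i}}d_i\|\le3\gamma'\sqrt M\le3\eta$. So $d_i$ is within $6\eta$ of a vector allowed in (E3). The term is $C$-Lipschitz in $d_i$ by (E1). Hence it is at most $G_i+C\eta$, by (E3) and Lemma~\ref{lem:step}.

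The last two terms are combinations, with bounded coefficients, of numbers $\ip{P_S\A}{u_1\cdots u_m}$. Here $S$ is $S_i$ or $S_{i+1}$, and all the factors lie in $\Gamma$. By \eqref{eq:F1} and \eqref{eq:F2}, some $k+1$ of the factors belong to $\{d_{i-1},d_i\}$ and are $3\gamma$-orthogonal to $\sL(S)$. Let $h=\max(\|d_{i-1}\|,\|d_i\|)$. If one of these $k+1$ factors has norm at most $\eps$, then the number is at most $C_0\eps h^k$ in magnitude. Otherwise, each of them is $\gamma_0$-orthogonal to $\sL(S)$ after normalization. Lemma~\ref{lem:list} and (E1) then bound the magnitude by $C_0\sqrt\theta\,h^{k+1}=\eps h^{k+1}$. Since $k\ge2$, the last two terms of \eqref{eq:five} are at most $C\eps(\Delta_{i-1}+\Delta_i)$.

Summing over $i$ gives
\[
f(x_K)\le\sum_iG_i+CK_0\eta+C\eps\le\Lambda_k+C\eps .
\]
Here the $q_i$ form a partition once we delete a repeated last point and, if necessary, append the point $1$; neither change lowers the sum. Finally, $\|x-x_K\|\le\sqrt D/n$, so $f(x)\le\Lambda_k+C\eps$.
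\end{proof}

\section{The levels $\Lambda_k$}

Theorems~\ref{thm:ascent} and~\ref{thm:lower} imply that $\Lambda_k$ is nondecreasing in $k$. By \eqref{eq:Glow} we have $G_i\ge\sigma(q_i)\Delta_i$, so fine partitions give $\Lambda_k\ge E_\infty$. We now decide when this inequality is strict.

\subsection{The cost of passing the threshold}
The following inequality shows that derivatives of order at most four cannot pay for a long step. Its proof is a calculation and is given in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:ineq}
Let $k=\min(m-1,4)$. For every partition and every $1\le i<K$,
\[
G_i+\frac{v_{i+1}}{2\sigma(q_{i+1})}\le\frac{v_i}{2\sigma(q_i)}+\int_{q_i}^{q_{i+1}}\sigma\,ds .
\]
\end{lemma}

\begin{theorem}\label{thm:five}
Let $2\le k\le m-1$. Then $\Lambda_k=E_\infty$ if $k\le4$, and $\Lambda_k>E_\infty$ if $k\ge5$.
\end{theorem}
\begin{proof}
By monotonicity, it suffices to treat $k=\min(m-1,4)$ and $k=5$. In the first case, $G_0=0$ and $v_1=\int_0^{q_1}\sigma^2\le\sigma(q_1)\int_0^{q_1}\sigma$. Summing Lemma~\ref{lem:ineq} over $i$ gives $\sum_iG_i\le\int_0^1\sigma=E_\infty$.

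Now let $k=5$. Put $q=1/2$, $q'=q+\delta$ and $q''=q'+\delta^3$, where $\delta$ is small. Use the two intervals $[q,q']$ and $[q',q'']$, and partition the rest of $[0,1]$ finely. In the limit of fine mesh, the rest contributes at least its integral of $\sigma$.

Let $T=T_q$ and $v=v(q,q')$. Since $T$ has degree three, $\xi''-T=O(\delta^4)$ on $[q,q']$ and $v=O(\delta^5)$. By \eqref{eq:Glow}, the second interval contributes at least
\[
\delta^3\sqrt{\sigma(q')^2+v/\delta^3}=\int_{q'}^{q''}\sigma\,ds+\frac{v}{2\sigma(q')}+O(\delta^6).
\]
Moreover,
\[
\int_q^{q'}(\sigma-\sqrt T)\,ds=\int_q^{q'}\frac{\xi''-T}{\sigma+\sqrt T}\,ds=\frac{v}{2\sigma(q')}+O(\delta^6).
\]
By \eqref{eq:G}, the first interval contributes at least
\[
\int_q^{q'}\sqrt T\,ds+\frac12\inf_w\int_q^{q'}\frac Tw\,\varphi^2\,ds,\qquad\varphi=T^{-1/2}-w,
\]
where $w$ is positive and concave. The function $T^{-1/2}$ agrees to second order at $q$ with $1/\sigma$, whose second derivative is positive. So $(T^{-1/2})''\ge c_1>0$ on $[q,q']$ for small $\delta$. For $s\in[q,q+\delta/3]$, it follows that
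\[
\varphi(s)-2\varphi(s+\delta/3)+\varphi(s+2\delta/3)\ge c_1\delta^2/9 .
\]
Thus $|\varphi|\ge c_1\delta^2/36$ on a set of measure at least $\delta/3$. Since $w\le T^{-1/2}+|\varphi|$, the infimum is at least $2c_2\delta^5$ for some $c_2=c_2(m)>0$. Altogether, $\Lambda_5\ge E_\infty+c_2\delta^5-O(\delta^6)$, which exceeds $E_\infty$ for small $\delta$.
\end{proof}

We can now assemble the main result.

\begin{theorem}\label{thm:main}
Let $\A$ be Gaussian of fixed order $m\ge3$, and let $\kappa=\min(m,5)$.

{\rm(a)} For fixed $\alpha>(m-1)E_0$ and $\eps>0$, SS-HOPM from a uniformly random start attains a value of at least $E_\infty-\eps$ with high probability, using a number of products independent of $n$.

{\rm(b)} For each $\eps>0$ there is $c>0$ such that, for large $n$, every method with at most $cn^\kappa$ measurements has value at most $E_\infty+\eps$ with probability at least $1-e^{-cn}$. In particular, this holds for every method with at most $cn^{\kappa-1}$ products.

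{\rm(c)} There are $\eps_m>0$ and a method with $O(n^{\kappa-1})$ products whose value is at least $E_\infty+\eps_m$ with high probability.
\end{theorem}
\begin{proof}
Part (a) is Theorem~\ref{thm:sshopm}. Part (b) follows from Theorems~\ref{thm:lower} and~\ref{thm:five} with $k=\kappa-1$. For (c) with $m\le5$, read all of $\A$, output a maximizer of $f$, and recall that $E_0>E_\infty$. For $m\ge6$, use Theorems~\ref{thm:ascent} and~\ref{thm:five} with $k=5$.
\end{proof}

\subsection{The cost of approaching the largest eigenvalue}

\begin{theorem}\label{thm:top}
{\rm(a)} For every $m\ge3$, we have $\Lambda_{m-1}<E_0$.

{\rm(b)} As $k\to\infty$, we have $\Lambda_k(m)/\sqrt{\log k}\to1$ uniformly in $m>k$.
\end{theorem}
\begin{proof}
(a) Let $k=m-1$, and consider a partition with mesh $h=\max_i\Delta_i$. Let $w$ be the affine minimizer for $E_0$, with slope $-z<0$. Use its restriction to $[q_i,q_{i+1}]$ in \eqref{eq:G} to bound $G_i$. Since $\xi''-T_{q_i}=m(m-1)(s-q_i)^{m-2}$,
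\[
\sum_iG_i\le E_0-\frac12\sum_i\int_{q_i}^{q_{i+1}}(\xi''-T_{q_i})\big(w(s)-w(q_{i+1})\big)\,ds=E_0-\frac z2\sum_i\Delta_i^m .
\]
On the other hand, the constant function $1/\sigma(q_{i+1})$ gives $G_i\le\sigma(q_{i+1})\Delta_i+v_i/(2\sigma(q_{i+1}))$. Also $v_i\le\Delta_{i-1}(\sigma(q_i)^2-\sigma(q_{i-1})^2)$. Therefore
\[
\sum_iG_i\le\min\big(E_0-zh^m/2,\ E_\infty+2\sigma(1)h\big).
\]
The supremum of the right side over $h$ is less than $E_0$.

(b) For the upper bound, note that $G$ is subadditive in $\zeta$, since it is the limit of an expected maximum. So $G_i\le\sqrt{v_i\Delta_i}+G(\tilde\zeta_i,\Delta_i)$, where $\tilde\zeta_i$ omits the linear term. The linear terms contribute
\[
\sum_{i\ge1}\sqrt{v_i\Delta_i}\le\frac12\sum_{i\ge1}\Big(\frac{v_i}{\sigma(q_i)}+\sigma(q_i)\Delta_i\Big)\le E_\infty\le2 .
\]
Let $\ell=\log\log k$, and call an interval short if $\Delta_i\le\ell/m$. A constant $w$ gives $G(\tilde\zeta_i,\Delta_i)\le\sigma(q_{i+1})\Delta_i$. Since $\sigma(1)\le m$, the short intervals contribute at most
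\[
\int_0^1\sigma\big(\min(q+\ell/m,1)\big)\,dq\le2+\ell .
\]
On a long interval, take $w(t)=z(1-t/\Delta_i+1/(k\log k))$ and optimize over $z$. We have $\Delta_i\tilde\zeta_i'(\Delta_i)\le k\tilde\zeta_i(\Delta_i)$ and $\tilde\zeta_i(\Delta_i)\le q_{i+1}^m$. Integration by parts then gives
\[
G(\tilde\zeta_i,\Delta_i)\le q_{i+1}^{m/2}\sqrt{(1+1/\log k)\log(1+k\log k)} .
\]
The right endpoints of the long intervals are more than $\ell/m$ apart, so their values $q_{i+1}^{m/2}$ sum to at most $1/(1-e^{-\ell/2})$. This proves that $\Lambda_k\le(1+o(1))\sqrt{\log k}$.

For the lower bound, use the partition $0<1-\Delta<1$ with $\Delta=k/(2m)$. For $2\le j\le k$, the coefficient of $t^j$ in $\zeta_{0,1-\Delta}(\Delta t)$ is the binomial probability $\pi_j=\binom mj\Delta^j(1-\Delta)^{m-j}$. Since $\sum_j\pi_j\le1$, formula \eqref{eq:G} gives $G_1\ge\sum_{j=3}^k\pi_jE_0(j)$. By Chebyshev's inequality, the indices $k/4\le j\le k$ carry mass $1-O(1/k)$. Finally, $E_0(j)\sim\sqrt{\log j}$.
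\end{proof}

\begin{corollary}
For fixed $m\ge3$ and small enough fixed $\eps>0$, attaining the value $E_0-\eps$ with high probability takes $\Theta(n^{m-1})$ products. For fixed $\theta\in(0,1)$, the least $k$ such that $O(n^{k-1})$ products attain $\theta E_0$ with high probability is $m^{\theta^2+o(1)}$ as $m\to\infty$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:ascent}, \ref{thm:lower} and~\ref{thm:top} with $E_0\sim\sqrt{\log m}$ and the monotonicity of $\Lambda_k$.
\end{proof}

\subsection{Comparison to other methods}
For a Gaussian symmetric matrix, $E_\infty=E_0=\sqrt2$, and a bounded number of shifted power iterations approximates the largest eigenvalue to any fixed accuracy. The separation between these two constants appears only for $m\ge3$.

Theorem~\ref{thm:main}(b) applies to the usual ways of trying to close this gap. SS-HOPM with any adaptive choice of shifts based on its products stays below $E_\infty+\eps$ for $cn^{\kappa-1}$ iterations, and so does any gradient method with momentum or added noise. An iteration that evaluates the matrix $\A x^{m-2}$ makes at most $n^2$ measurements. Newton and trust region methods therefore stay below $E_\infty+\eps$ for $cn^{\kappa-2}$ iterations. By a union bound, both statements remain true with high probability for the best of $e^{cn/2}$ runs from starting points independent of $\A$.

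The theorem also limits how stable a computed eigenpair can be. In \cite{KM11}, an eigenpair is negative stable if $(m-1)\A x^{m-2}-\lambda I$ is negative definite on $x^\perp$. With high probability, the largest eigenvalue of $(m-1)\A x^{m-2}$ on $x^\perp$ is at least $E_\infty-o(1)$ for all $x\in\Sigma$ \cite[(1.12)]{Se23}. An eigenpair that is negative stable with a fixed gap $\eps$ must then have $\lambda\ge E_\infty+\eps-o(1)$. Finding one takes $\Omega(n^{\kappa-1})$ products.

\section{Conclusions}
For Gaussian symmetric tensors of fixed order, we have determined the best value attainable with every budget that lies strictly between consecutive powers of $n$. SS-HOPM approaches the first level with a bounded number of products. No method improves on it by a fixed margin until the budget reaches order $n^{\min(m,5)-1}$, and at that order an improvement is possible. Coming arbitrarily close to the largest eigenvalue takes as many products, up to a constant factor, as reading the whole tensor.

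Several questions remain. The methods that exceed $E_\infty$ here solve a polynomial optimization problem by exhaustive search, and we do not know whether any polynomial-time method can exceed it. Our results also say nothing about SS-HOPM after more than $cn^{\kappa-1}$ iterations. Does its limit stay near $E_\infty$? Are the levels $\Lambda_5,\Lambda_6,\dots,\Lambda_{m-1}$ all distinct? How does the best value depend on $a$ when the budget is exactly $an^k$ measurements?

\appendix
\section{Proof of Lemma~\ref{lem:ineq}}\label{sec:app}

Let $\av{\cdot}$ denote the average over $[q_i,q_{i+1}]$, and let $t$ be the increasing affine coordinate that maps this interval onto $[-1,1]$. Write $T=T_{q_i}$ and $\sigma_+=\sigma(q_{i+1})$, and put
\[
\tau_0=\av{T},\qquad\tau_1=\av{tT},\qquad B=\tau_0-\frac{3\tau_1^2}{4\tau_0}.
\]
Since $v_{i+1}=\Delta_i\av{\sigma^2-T}$, the lemma follows from the two inequalities
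\begin{align}
G_i&\le\frac{v_i}{2\sigma(q_i)}+\Delta_i\sqrt B,\label{eq:A1}\\
\sqrt B&\le\av\sigma-\frac{\av{\sigma^2-T}}{2\sigma_+}.\label{eq:A2}
\end{align}

\subsection{Proof of \eqref{eq:A1}}
By homogeneity, we may assume that $\sigma(q_i)=1$. With $s=(1+t)/2$, we have $T=1+bs+cs^2$, where $b\ge0$ and $0\le c\le b^2/2$. Thus $\tau_0=1+b/2+c/3$ and $\tau_1=(b+c)/6$. Let $h=3\tau_1/(2\tau_0)$. Then
\[
0\le h<\tfrac34,\qquad h\le\tfrac b4,\qquad B=\tau_0(1-h^2/3).
\]
In \eqref{eq:G}, take
\[
w=\mu(1-ht),\qquad\mu=\frac{\sqrt{1-h^2/3}}{\sqrt{\tau_0}\,(1-2h^2/3)} .
\]
Then $\av{Tw}=\sqrt B$. Next,
\[
\Big(1-\frac{2h^2}3\Big)\Big\langle\frac1{1-ht}\Big\rangle=1-\frac{h^2}3-\frac{h^4}{45}+\sum_{j\ge3}\frac{2j-5}{3(4j^2-1)}\,h^{2j}.
\]
Each coefficient in the last sum is at most $1/59$, and $h^2/(1-h^2)\le9/7$. So that sum is at most $9h^4/413\le h^4/45$. Hence $\av{1/w}\le\sqrt B$.

It remains to check that the initial value $\mu(1+h)$ of $w$ is at most one. We have $\tau_0(1-4h/3)=1+b/6\ge1+2h/3$. Therefore
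\[
\mu^2(1+h)^2\le\frac{(1+h)^2(1-4h/3)}{(1+2h/3)(1-4h^2/3)}=\frac{1+\frac23h-\frac53h^2-\frac43h^3}{1+\frac23h-\frac43h^2-\frac89h^3}\le1 .
\]
This proves \eqref{eq:A1}.

\subsection{Proof of \eqref{eq:A2}}
The inequality is unchanged by scaling $\sigma$ or by an increasing affine change of variable. Its right side is positive, because $\av{\sigma^2}\le\sigma_+\av\sigma$. There are four cases.

\emph{Case $m=3$, $k=2$.} Here $T=B=\sigma(q_i)^2$, and $(\sigma^2-T)/(2\sigma_+)\le\sigma-\sigma(q_i)$ pointwise.

\emph{Case $m=4$, $k=3$.} Normalize so that $\sigma=1+ht$ with $0<h<1$. Then $\sigma^2-T=h^2(1+t)^2$, $\tau_0=1-h^2$ and $\tau_1=\frac23h(1-h)$. Hence
\[
B=1-\frac{h^2(4+2h)}{3(1+h)}\le\Big(1-\frac{2h^2}{3(1+h)}\Big)^2,
\]
which is \eqref{eq:A2}.

\emph{Case $m=5$, $k=4$.} Normalize so that $\sigma=(1+ht)^{3/2}$ with $0<h<1$. Then $\sigma^2-T=h^3(1+t)^3$, $\tau_0=(1-h)(1+h+2h^2)$ and $\tau_1=h-h^3$. Hence
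\[
B=1+\frac{h^2}4-2h^3+\frac{3h^4(3+h)}{4(1+h+2h^2)} .
\]
Since the fourth derivative of $\sigma$ is positive, $\av\sigma\ge1+h^2/8$. Also $\sigma_+\ge1+3h/2$. The square of the right side of \eqref{eq:A2} is therefore at least
\[
\Big(1+\frac{h^2}8-\frac{h^3}{1+3h/2}\Big)^2\ge1+\frac{h^2}4-2h^3+\frac{3h^4}{1+3h/2}.
\]
This is at least $B$, because $4(1+h+2h^2)-(3+h)(1+3h/2)=1-\frac32h+\frac{13}2h^2>0$.

\emph{Case $m\ge6$, $k=4$.} Let $p=m-2$, and normalize so that $\sigma=(1+2s/p)^{p/2}$ on $[0,\delta]$. Since $p\ge4$,
\[
\sigma\ge\tilde\sigma:=1+s+\beta s^2,\qquad\beta=\frac{p-2}{2p}\in\Big[\frac14,\frac12\Big).
\]
We have $T=1+2s+(1+2\beta)s^2$ and $\tilde\sigma^2-T=2\beta s^3+\beta^2s^4\ge0$. The function $u-u^2/(2\sigma_+)$ increases on $[0,\sigma_+]$. So replacing $\sigma$ by $\tilde\sigma$, and then $\sigma_+$ by $e=\tilde\sigma(\delta)=1+\delta+\beta\delta^2$, can only lower the right side of \eqref{eq:A2}. It remains positive.

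Let $V=\av{\tilde\sigma^2-T}=\beta\delta^3/2+\beta^2\delta^4/5$. Then $\tau_0=\av{\tilde\sigma}^2+\mathrm{Var}\,\tilde\sigma-V$. After squaring, it suffices to show that
\begin{equation}\label{eq:A3}
\frac{V(e-\av{\tilde\sigma})}e\ge\mathrm{Var}\,\tilde\sigma-\frac{3\tau_1^2}{4\tau_0}.
\end{equation}
Direct integration gives
\begin{gather*}
e-\av{\tilde\sigma}=\frac\delta2+\frac{2\beta\delta^2}3,\qquad\mathrm{Var}\,\tilde\sigma=\frac{\delta^2}{12}(1+\beta\delta)^2+\frac{\beta^2\delta^4}{180},\\
\tau_0=1+\delta+\frac{1+2\beta}3\,\delta^2,\qquad\tau_1=\frac\delta3\Big(1+\Big(\frac12+\beta\Big)\delta\Big).
\end{gather*}
After division by $\delta^4$, inequality \eqref{eq:A3} becomes
\[
\frac{\frac14\beta+\frac{13}{30}\beta^2\delta+\frac2{15}\beta^3\delta^2}{e}\ge\frac{4\beta^2}{45}+\frac{\big(\frac1{12}+\frac53\beta-\beta^2\big)+\big(\frac23\beta+\frac43\beta^2\big)\delta}{12\,\tau_0}.
\]
The last numerator is positive and $\tau_0\ge e$, so we may replace $\tau_0$ by $e$. Then $e$ times the difference of the two sides is
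\[
\Big(\frac\beta9-\frac{\beta^2}{180}-\frac1{144}\Big)+\Big(\frac{7\beta^2}{30}-\frac\beta{18}\Big)\delta+\frac{2\beta^3}{45}\,\delta^2 .
\]
All three coefficients are positive for $1/4\le\beta\le1/2$. This completes the proof.

\end{document}
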